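# On the Equilibria Missed by Sequential Stationary Conditions in Generalized Nash Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An equilibrium of a Generalized Nash Equilibrium Problem (GNEP) may violate all five sequential conditions AKKT, AGP, CAKKT, PAKKT and PCAKKT that are used to analyze augmented Lagrangian methods. We ask how large the set of such equilibria can be in a typical game.

For continuously differentiable semialgebraic games with generic right-hand sides and generic linear terms in the objectives, we determine its largest possible dimension for every pattern of shared constraints. If each of the $N$ players has a constraint and none is shared, this dimension is $n-N-n_{\max}$, where $n$ is the total number of variables and $n_{\max}$ is the largest number controlled by one player. A negative value means that the set is empty. Otherwise, the bound is attained on an open set of parameters by convex quadratic games.

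Perturbing the slopes of the constraints gives a different answer. For arbitrary $C^1$ constraints, add one common affine function to all of them. Unless its coefficients lie in a countable union of Lipschitz hypersurfaces, all five conditions coincide with the Fritz John conditions, simultaneously for all $C^1$ objectives. They then hold at every equilibrium, without any constraint qualification.

**Keywords:** Generalized Nash equilibrium; sequential stationary conditions; Fritz John conditions; generic properties; semialgebraic geometry.

## 1 Introduction

In nonlinear programming, every local minimizer is a limit of points that almost satisfy the Karush–Kuhn–Tucker (KKT) conditions. This fact justifies the usual stopping criteria. Bueno, Haeser and Rojas [3] found that it fails for games: each player has an approximating sequence, but there may be no sequence that serves all of them.

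We study games with $N\ge2$ players, in which player $\nu$ chooses $x^\nu\in\mathbb R^{n_\nu}$ to solve

$$
\text{minimize}_{x^\nu}\ f^\nu(x)\quad\text{subject to}\quad g_i(x)\le0,\ \forall i\in J_\nu,\quad x^\nu\in C_\nu. \tag{GNEP}
$$

Here $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, the functions $f^\nu$ and $g_1,\dots,g_p$ are of class $C^1$, the sets $C_\nu$ are closed, and $J_1\cup\dots\cup J_N=\{1,\dots,p\}$ with $p\ge1$. A constraint is *shared* if its index belongs to more than one $J_\nu$. We call the list $(n_\nu,J_\nu)_{\nu=1}^N$ the *format* of the game. A feasible point $x$ is an *equilibrium* if every $x^\nu$ solves its player's problem, and a *local equilibrium* if every $x^\nu$ is a local solution.

Mallma Ramirez, Navarro Rojas and Ramos [7] arrange five sequential conditions for (GNEP) in a hierarchy, from the weakest, AKKT-GNEP, to the strongest, PCAKKT-GNEP. In [3] and [7, Theorem 3.1], AKKT-GNEP is shown to be necessary when the constraints of player $\nu$ have the form $a(x^{-\nu})b(x^\nu)+c(x^{-\nu})$. Necessity of PCAKKT-GNEP is proved in [7] when, in addition, $c$ is a constant multiple of $a$. Outside these classes, we ask:

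> *In a typical game, how large can the set of equilibria missed by the sequential conditions be?*

The classical meaning of "typical" is due to Spingarn and Rockafellar [11]: perturb the objectives linearly and move the right-hand sides. This gives the *canonical perturbation*

$$
\text{minimize}_{x^\nu}\ f^\nu(x)-\langle v^\nu,x^\nu\rangle\quad\text{subject to}\quad g_i(x)\le b_i,\ \forall i\in J_\nu,\quad x^\nu\in C_\nu, \tag{1}
$$

with $(v,b)\in\mathbb R^n\times\mathbb R^p$. For a sufficiently smooth nonlinear program, almost every such perturbation gives multipliers to all local minimizers [11]. One might therefore expect that nothing is missed. The next example shows otherwise.

**Example 1.1.** Two players choose $y,z\in\mathbb R^k$, $k\ge2$, and solve

$$
\min_y\ \tfrac12\|y-v^1\|^2\ \text{ s.t. }\|y-z\|^2+z_1\le b_1,\qquad
\min_z\ \tfrac12\|z-v^2\|^2\ \text{ s.t. }\|y-z\|^2+y_2\le b_2 .
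$$

Every $(\xi,\xi)$ with $\xi_1=b_1$ and $\xi_2=b_2$ is an equilibrium, since both feasible sets are singletons there. The two partial gradients of the constraints are opposite at every point. Hence AKKT-GNEP at $(\xi,\xi)$ forces $v^1-\xi$ and $v^2-\xi$ to be linearly dependent. For almost every $(v,b)$, the line through $v^1$ and $v^2$ avoids $\{\xi:\xi_1=b_1,\ \xi_2=b_2\}$. Thus a whole affine space of equilibria, of dimension $k-2$, is missed.

We also consider the *affine perturbation*, in which the objectives are unchanged and the constraints become

$$
g_i(x)+\langle a,x\rangle-t\le0,\qquad i=1,\dots,p, \tag{2}
$$

with the same $(a,t)\in\mathbb R^{n+1}$ for every $i$. Both (1) and (2) preserve the format and any convexity of the data.

Our results are the following.

1. For semialgebraic data and generic $(v,b)$, the local equilibria of (1) that violate PCAKKT-GNEP lie in a set of dimension at most $\Delta$, an explicit integer depending only on the format. Whenever $\Delta\ge0$, some convex quadratic game of that format has, for an open set of $(v,b)$, a $\Delta$-dimensional set of equilibria violating even AKKT-GNEP. See Theorem 5.1.

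2. Suppose that each player has a constraint and none is shared. Then generic existence of multipliers in (1) holds for all semialgebraic games of the format if and only if at most one player has more than one variable. Generic finiteness of the set of local equilibria holds for all of them if and only if $n\le N+n_{\max}$. See Corollary 5.2.

3. For $C^1$ data and $(a,t)$ outside countably many Lipschitz hypersurfaces, all five conditions for (2) coincide with the Fritz John conditions, and so are necessary. The exceptional set does not depend on the objectives. See Theorem 4.1.

4. In any $C^1$ game, if an equilibrium violates PCAKKT-GNEP, then an explicit and arbitrarily small affine perturbation removes all local equilibria from a fixed neighborhood of it. See Theorem 3.1.

The closest genericity results that we know for games perturb all the defining functions. Dorsch, Jongen and Shikhman [4] show that the Fritz John points, with their multipliers, generically form a Lipschitz manifold, and that shared constraints produce stable equilibria without KKT multipliers. Nie, Ranestad and Tang [8, Theorem 3.1] prove that games with generic polynomial objectives and generic unshared polynomial constraints have finitely many Fritz John points, all of them KKT points. Item 2 says exactly when these two conclusions survive for equilibria under canonical perturbations alone. Tang and Zhang [12] study canonical perturbations of games, but for the solutions of the KKT system.

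Our upper bound counts the dimension of a semialgebraic graph, as Drusvyatskiy, Ioffe and Lewis [5] do in optimization. The difference is that, for games, this graph can have larger dimension than the parameter space even without shared constraints. Item 3 rests on a classical theorem about tangent cones [10], and item 4 is related to the essential equilibria of Wu and Jiang [14].

Section 2 collects definitions and tools. Sections 3 and 4 treat affine perturbations, and Section 5 treats canonical ones. Section 6 contains closing remarks.

**Notation.** We write $s_+=\max\{s,0\}$, $n_{\max}=\max_\nu n_\nu$ and $n_{\min}=\min_\nu n_\nu$. The limiting normal cone is $N_C$, and $K^\circ$ is the polar of $K$. For any set $E$ and $y\in E$, the tangent cone $T_E(y)$ consists of the limits of vectors $u^k$ such that $y+s_ku^k\in E$ for some $s_k\downarrow0$. A set of negative dimension is empty.

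## 2 Basic results and preliminaries

**Definition 2.1.** Player $\nu$ satisfies the *Fritz John condition* at a feasible point $x$ if there is a nonzero $(\mu_0,\mu)\in\mathbb R_+\times\mathbb R_+^{J_\nu}$ with

$$
0\in\mu_0\nabla_{x^\nu}f^\nu(x)+\sum_{i\in J_\nu}\mu_i\nabla_{x^\nu}g_i(x)+N_{C_\nu}(x^\nu),\qquad \mu_ig_i(x)=0,\ \forall i\in J_\nu. \tag{3}
$$

If $\mu_0=1$, then $\mu$ is a *KKT multiplier*. If $\mu_0=0$ and $\sum_i\mu_i=1$, then $\mu$ is an *abnormal multiplier*. The point $x$ is a *Fritz John (FJ) point* if every player satisfies (3), and a *KKT point* if every player has a KKT multiplier.

Every local equilibrium is an FJ point [9, Corollary 6.15]. We next recall the conditions of [7, Definition 3.2].

**Definition 2.2.** Let $\bar x$ be feasible. Consider sequences $x^k\to\bar x$, $\lambda^{\nu,k}\in\mathbb R_+^{J_\nu}$ and $r^{\nu,k}\to0$ such that, for all $\nu$ and $k$, we have $x^{\nu,k}\in C_\nu$ and

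$$
0\in\nabla_{x^\nu}f^\nu(x^k)+\sum_{i\in J_\nu}\lambda_i^{\nu,k}\nabla_{x^\nu}g_i(x^k)+r^{\nu,k}+N_{C_\nu}(x^{\nu,k}). \tag{4}
$$

The point $\bar x$ satisfies one of the conditions below if such sequences exist with the stated property for all $\nu$ and all $i\in J_\nu$:

- *AKKT-GNEP:* $\min\{-g_i(x^k),\lambda_i^{\nu,k}\}\to0$;
- *AGP-GNEP:* $\lambda_i^{\nu,k}\min\{g_i(x^k),0\}\to0$;
- *CAKKT-GNEP:* $\lambda_i^{\nu,k}g_i(x^k)\to0$.

*PAKKT-GNEP* and *PCAKKT-GNEP* add a sign requirement to AKKT-GNEP and CAKKT-GNEP, respectively. For each player with unbounded multipliers, $\lambda_i^{\nu,k}g_i(x^k)>0$ must hold for large $k$ whenever $\lim_k\lambda_i^{\nu,k}/\|(1,\lambda^{\nu,k})\|_\infty>0$.

The sign requirement is stated in [7] for multipliers that tend to infinity, and we read it as void for bounded ones. It is certainly met by a player for whom

$$
\lambda_i^{\nu,k}>0\ \Longrightarrow\ g_i(x^k)>0. \tag{5}
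$$

The sequences built in Theorems 3.1 and 4.1 satisfy (5) for all players, so those two results do not depend on this reading.

PCAKKT-GNEP implies each of the five conditions, and each implies AKKT-GNEP. In turn, every AKKT-GNEP point is an FJ point. To see this, divide (4) by $\|(1,\lambda^{\nu,k})\|_\infty$, pass to a subsequence, and use that $N_{C_\nu}$ has closed graph.

A *Lipschitz hypersurface* of $\mathbb R^d$ is the graph of a Lipschitz function $\mathbb R^{d-1}\to\mathbb R$ in some orthonormal coordinates. A countable union of them is meager, has measure zero, and has Hausdorff dimension at most $d-1$. The next lemma goes back to Kolmogorov and Verchenko and to Roger; see [10, Chapter IX]. We include its short proof.

**Lemma 2.1.** *For any set $E\subset\mathbb R^d$, the points $y\in E$ with $T_E(y)\ne\mathbb R^d$ are covered by countably many Lipschitz hypersurfaces.*

*Proof.* Fix a countable dense subset of the unit sphere. If $T_E(y)\ne\mathbb R^d$, there are a vector $u$ in this subset and an integer $j\ge1$ such that

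$$
y+sw\notin E\quad\text{whenever } 0<s<1/j \text{ and } \|w-u\|<1/j .
$$

For each pair $(u,j)$, split the points $y\in E$ with this property into countably many pieces of diameter less than $1/j$. If $y\ne y'$ lie in one piece, then $w=(y'-y)/\|y'-y\|$ satisfies $\|w\pm u\|\ge1/j$. Hence $|\langle w,u\rangle|\le1-1/(2j^2)$. The piece is therefore the graph of a Lipschitz function on a subset of $u^\perp$, and this function has a Lipschitz extension to $u^\perp$. ∎

In Section 5 we use the Tarski–Seidenberg theorem and the following standard facts [2, 13]. There, a property holds for *generic* $y\in\mathbb R^d$ if it holds outside a semialgebraic set of dimension less than $d$.

- **(S1)** If a semialgebraic set has a projection of dimension at most $s$, with all fibers of dimension at most $s'$, then its dimension is at most $s+s'$.
- **(S2)** If $Z\subset\mathbb R^n\times\mathbb R^d$ is semialgebraic and $\dim Z\le d+e$, then $\dim\{x:(x,y)\in Z\}\le e$ for generic $y$.
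- **(S3)** Every semialgebraic set $C$ has a finite partition into semialgebraic $C^1$ manifolds, called strata, satisfying Whitney's condition (a). That is, if points $y^k$ of a stratum $M'$ converge to a point $y$ of a stratum $M$, then every limit of the spaces $T_{M'}(y^k)$ contains $T_M(y)$.

Regular normals to a closed set $C$ are orthogonal to the stratum through their base point. Taking limits and using (S3), we obtain

$$
N_C(y)\subset T_M(y)^\perp\quad\text{for every stratum } M \text{ and every } y\in M. \tag{6}
$$

## 3 Removing a missed equilibrium

We first show that a missed equilibrium is always fragile. The perturbation that removes it is built from the objective gradients, so we write

$$
w:=\big(\nabla_{x^1}f^1(\bar x),\dots,\nabla_{x^N}f^N(\bar x)\big)\in\mathbb R^n. \tag{7}
$$

**Theorem 3.1.** *Let $\bar x$ be a feasible point that violates PCAKKT-GNEP. For every sufficiently small $\varepsilon>0$ there is a neighborhood $U$ of $\bar x$ such that, for all $s>0$, the game with constraints*

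$$
g_i(x)+s\big(\langle w,x-\bar x\rangle-\varepsilon\big)\le0,\qquad i=1,\dots,p, \tag{8}
$$

*has no FJ point, and hence no local equilibrium, in $U$.*

*Proof.* Otherwise there are $\varepsilon_k\downarrow0$, $s_k>0$ and FJ points $x^k$ of the corresponding games such that $x^k\to\bar x$ and $|\langle w,x^k-\bar x\rangle|<\varepsilon_k$. Fix $\nu$ and $k$, and let $(\mu_0,\mu)$ be FJ multipliers of player $\nu$ at $x^k$. Put

$$
\tau:=\mu_0+s_k\sum_i\mu_i>0,\qquad \theta:=\mu_0/\tau\in[0,1],\qquad \lambda^{\nu,k}:=\mu/\tau .
$$

Dividing the FJ inclusion by $\tau$ gives

$$
0\in\theta\nabla_{x^\nu}f^\nu(x^k)+(1-\theta)w^\nu+\sum_{i\in J_\nu}\lambda_i^{\nu,k}\nabla_{x^\nu}g_i(x^k)+N_{C_\nu}(x^{\nu,k}).
$$

This is (4), with $\|r^{\nu,k}\|\le\|w^\nu-\nabla_{x^\nu}f^\nu(x^k)\|\to0$.

If $\lambda_i^{\nu,k}>0$, then the $i$th constraint in (8) is active, so

$$
g_i(x^k)=s_k\big(\varepsilon_k-\langle w,x^k-\bar x\rangle\big)\in(0,2s_k\varepsilon_k).
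$$

Since $\lambda_i^{\nu,k}\le1/s_k$, we obtain (5) and $0\le\lambda_i^{\nu,k}g_i(x^k)\le2\varepsilon_k$. Thus $\bar x$ satisfies PCAKKT-GNEP, a contradiction. ∎

In particular, PCAKKT-GNEP holds at every equilibrium that persists under all small perturbations (2).

The proof also works for $N=1$. We use this to show that at least two players are responsible whenever an equilibrium is missed. Without abstract sets, the one-player step below is [1, Theorem 2.4].

**Proposition 3.1.** *If at most one player has no KKT multiplier at a local equilibrium $\bar x$, then $\bar x$ satisfies PCAKKT-GNEP.*

*Proof.* Suppose that every player other than $\alpha$ has a KKT multiplier. Freeze $x^{-\alpha}=\bar x^{-\alpha}$ and add $\|x^\alpha-\bar x^\alpha\|^2$ to $f^\alpha$. Then $\bar x^\alpha$ is the unique solution of the resulting one-player problem within some closed ball centered at $\bar x^\alpha$.

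Fix $\varepsilon>0$ and perturb this one-player problem as in (8). The point $\bar x^\alpha$ remains feasible, so minimizers over the ball exist. As $s\downarrow0$, each of their cluster points is feasible for the unperturbed problem and has value no larger than that of $\bar x^\alpha$. They therefore converge to $\bar x^\alpha$, and for small $s$ they are local minimizers. By Theorem 3.1, the one-player problem has a PCAKKT sequence at $\bar x^\alpha$. The gradient of the added term tends to zero along it and can be absorbed in $r^{\alpha,k}$.

For each $\nu\ne\alpha$, keep $x^{\nu,k}=\bar x^\nu$, together with a fixed KKT multiplier and its normal vector. By continuity, (4) and $\lambda_i^{\nu,k}g_i(x^k)\to0$ hold for these players as well. ∎

## 4 Stationary conditions under affine perturbations

Affine perturbations do not restore the KKT conditions. Let two scalar players share the constraint $(x^1)^2+(x^2)^2\le1$, and let each maximize their own variable. For all small $(a,t)$ the feasible set of (2) is a disc. Its top point is an equilibrium at which player 1 has no KKT multiplier; compare [4].

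The sequential conditions, on the other hand, are restored. Sard's theorem is not available for $C^1$ data, and Lemma 2.1 takes its place.

**Theorem 4.1.** *Fix a format, $C^1$ functions $g_1,\dots,g_p$ and closed sets $C_\nu$. There is a set $\Sigma\subset\mathbb R^{n+1}$, covered by countably many Lipschitz hypersurfaces, with the following property. For every $(a,t)\notin\Sigma$ and all $C^1$ objectives, each of the five conditions of Definition 2.2 for the game (2) holds exactly at its FJ points. In particular, every local equilibrium of that game satisfies PCAKKT-GNEP.*

*Proof.* Let $D$ be a set of players, let $I\subset\{1,\dots,p\}$, and let $U\subset\mathbb R^n\times\mathbb R^n$ be an open ball with rational center and radius. Define $E(D,I,U)$ as the set of $(a,t)$ for which there is $(x,\eta)\in U$ such that:

(i) $x^\nu\in C_\nu$ and $\eta^\nu\in N_{C_\nu}(x^\nu)$ for every $\nu$;

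(ii) $g_i(x)+\langle a,x\rangle-t=0$ for every $i\in I$;

(iii) for every $\nu\in D$ there is $\mu^\nu\in\mathbb R_+^{J_\nu}$, supported in $I$, with $\sum_i\mu_i^\nu=1$ and

$$
0\in a^\nu+\sum_{i\in J_\nu}\mu_i^\nu\nabla_{x^\nu}g_i(x)+N_{C_\nu}(x^\nu).
$$

There are countably many such sets $E$, and none involves the objectives. Let $\Sigma$ be the union of the sets $\{y\in E:T_E(y)\ne\mathbb R^{n+1}\}$. By Lemma 2.1, it is covered by countably many Lipschitz hypersurfaces.

Take $(a,t)\notin\Sigma$, write $\tilde g_i(x)=g_i(x)+\langle a,x\rangle-t$, and let $\bar x$ be an FJ point of the game (2). By the implications in Section 2, it suffices to prove PCAKKT-GNEP at $\bar x$.

Let $I$ be the active set at $\bar x$, and let $D$ be the set of players with no KKT multiplier. Each of them has an abnormal multiplier; for them, put $\bar\eta^\nu=0$. For $\nu\notin D$, choose a KKT multiplier $\bar\lambda^\nu$, and let $\bar\eta^\nu\in N_{C_\nu}(\bar x^\nu)$ be the corresponding normal vector. Then $(a,t)\in E(D,I,U)$ whenever $(\bar x,\bar\eta)\in U$.

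Let $w$ be given by (7), and fix $\varepsilon>0$. Choose $U\ni(\bar x,\bar\eta)$ of diameter less than $\varepsilon$, and so small that $|\langle w,x-\bar x\rangle|<\varepsilon/2$ on $U$. Since $(a,t)\notin\Sigma$, the vector $(w,\langle w,\bar x\rangle+\varepsilon)$ is tangent to $E(D,I,U)$ at $(a,t)$. Hence there are $s>0$ and $(w',t')$ such that $(a,t)+s(w',t')\in E(D,I,U)$ and

$$
\|w'-w\|<\varepsilon,\qquad 0<t'-\langle w',x\rangle<2\varepsilon\quad\text{for all }(x,\eta)\in U .
$$

Let $(x,\eta)$ and $\mu^\nu$ satisfy (i)–(iii) for this new parameter. By (ii),

$$
0<\tilde g_i(x)=s\big(t'-\langle w',x\rangle\big)<2s\varepsilon,\qquad\forall i\in I. \tag{9}
$$

For $\nu\in D$, set $\lambda^\nu=\mu^\nu/s$. Since $\sum_i\mu_i^\nu=1$, dividing (iii) by $s$ gives

$$
0\in w'^{\nu}+\sum_{i\in J_\nu}\lambda_i^\nu\nabla_{x^\nu}\tilde g_i(x)+N_{C_\nu}(x^\nu).
$$

This is (4) with residual $w'^\nu-\nabla_{x^\nu}f^\nu(x)$. Moreover, (9) gives $0\le\lambda_i^\nu\tilde g_i(x)<2\varepsilon$. For $\nu\notin D$, use the multiplier $\bar\lambda^\nu$ and the normal vector $\eta^\nu$.

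Now let $\varepsilon\downarrow0$. Then $(x,\eta)\to(\bar x,\bar\eta)$ and $w'\to w$, so all residuals and all products $\lambda_i^\nu\tilde g_i(x)$ tend to zero. Every multiplier is supported in $I$, so (9) also gives (5). ∎

**Remark 4.1.** The exceptional set can have codimension one. Let three scalar players maximize their own variables under the shared constraint $(x^1-x^2)^2+x^3\le0$. If $a^1+a^2=0$ and $a^3>-1$, the perturbed constraint reads

$$
(x^1-x^2+a^1/2)^2+(1+a^3)x^3\le t+(a^1)^2/4 .
$$

Every point at which the first square vanishes and equality holds is an equilibrium. The derivatives of the constraint with respect to $x^1$ and $x^2$ are opposite everywhere, whereas (4) would require both to be positive for large $k$. So AKKT-GNEP fails, and $\Sigma$ must contain half of a hyperplane.

### 4.1 Relations with the constraint qualifications

To each sequential condition, [7, Theorem 4.1] associates the weakest constraint qualification under which it implies KKT for all objectives. Outside $\Sigma$, these five implications are equivalent and can be tested at the point itself.

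**Corollary 4.1.** *Let $(a,t)\notin\Sigma$, let $\bar x$ be feasible for the game (2) with active set $I$, and fix one of the five conditions. This condition at $\bar x$ implies KKT for all $C^1$ objectives if and only if every player $\nu$ who has an abnormal multiplier at $\bar x$ satisfies*

$$
\sum_{i\in I\cap J_\nu}\mathbb R_+\big(\nabla_{x^\nu}g_i(\bar x)+a^\nu\big)+N_{C_\nu}(\bar x^\nu)=\mathbb R^{n_\nu}. \tag{10}
$$

*Proof.* By Theorem 4.1, the condition may be replaced by the FJ condition. A player who satisfies (3) has a KKT multiplier if there is no abnormal one, or if (10) holds. Conversely, suppose that player $\nu$ has an abnormal multiplier and that $u$ lies outside the cone in (10). Take $f^\nu(x)=-\langle u,x^\nu\rangle$, and let all other objectives be zero. Then $\bar x$ is an FJ point but not a KKT point. ∎

## 5 The dimension of the missed set under canonical perturbations

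We now turn to the family (1). We call a game *semialgebraic* if its $C^1$ functions $f^\nu,g_i$ and its closed sets $C_\nu$ are semialgebraic.

**Definition 5.1.** For $I\subset\{1,\dots,p\}$, put

$$
I_\nu:=I\cap J_\nu,\qquad q_\nu:=|I_\nu|,\qquad P:=\{\nu:q_\nu\ge1\}.
$$

We call $I$ *exceptional* if it consists of one constraint that belongs to all players. For nonempty $I$, let $c(I):=1+\max_{\nu\in P}(n_\nu-q_\nu)_+$ and

$$
\delta(I):=\begin{cases}
\sum_{\nu\in P}n_\nu-|I|-c(I)&\text{if } I \text{ is not exceptional},\\[2pt]
n-n_{\max}-n_{\min}&\text{if } I \text{ is exceptional and } N\ge3,\\[2pt]
-1&\text{if } I \text{ is exceptional and } N=2 .
\end{cases}
$$

Finally, let $\Delta:=\max_{I\ne\emptyset}\delta(I)$.

We prove the upper bound and its attainment separately, and combine them in Theorem 5.1.

### 5.1 On the upper bound

Let the game be semialgebraic, and stratify each $C_\nu$ as in (S3). Fix $I\subset\{1,\dots,p\}$ and a product of strata $M=M_1\times\dots\times M_N$. Put

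$$
d_\nu:=\dim M_\nu,\qquad \Psi_\nu(x):=\big(x^{-\nu},(g_i(x))_{i\in I_\nu}\big).
$$

Partition $M$ into finitely many semialgebraic $C^1$ manifolds $S$, on each of which the following numbers are constant:

- **(R1)** for every $\nu$ and every $J\subset I_\nu$, the rank of the linear forms $\langle\nabla_{x^\nu}g_i(x),\cdot\rangle$, $i\in J$, restricted to $T_{M_\nu}(x^\nu)$;
- **(R2)** for every $\nu$, the rank of the differential of $\Psi_\nu|_S$.

To obtain such a partition, first split $M$ according to the values in (R1) and stratify the pieces. On each resulting manifold, the ranks in (R2) are locally constant on a dense open semialgebraic subset. Split that subset according to their values, and repeat on the remainder, which has smaller dimension.

We call $(I,M,S)$ a *cell*. There are finitely many cells. For a given cell, let $D\subset P$ be the set of players for whom the rank in (R1) with $J=I_\nu$ is less than $q_\nu$. Define

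$$
\gamma:=\dim M-\dim S,\qquad
\kappa_\nu:=\begin{cases}\min\{d_\nu,\ q_\nu-1+\gamma\}&\text{if }\nu\in D,\\ q_\nu&\text{if }\nu\notin D,\end{cases}
\qquad \chi:=\sum_{\nu=1}^N\kappa_\nu-\gamma-|I| . \tag{11}
$$

In both cases $\kappa_\nu\le d_\nu\le n_\nu$. Let $Z$ be the set of triples $(x,v,b)$ such that $x\in S$ is a local equilibrium of (1) with active set exactly $I$. This set is semialgebraic.

**Proposition 5.1.** *For every cell, the following statements hold.*

*(a) At each triple of $Z$, every player outside $D$ has a KKT multiplier.*

*(b) If $\gamma=0$ and player $\alpha$ has no KKT multiplier at some triple of $Z$, then $d_\alpha\le n_\alpha-1$.*

*(c) For generic $(v,b)$, the set $\{x:(x,v,b)\in Z\}$ has dimension at most $\chi$.*

*Proof.* (a) By (6), an abnormal multiplier gives a nontrivial linear relation among the forms in (R1) with $J=I_\nu$. So a player outside $D$ has none, and (3) holds with $\mu_0>0$.

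(b) Suppose that $\gamma=0$ and $d_\alpha=n_\alpha$. Then $S$ is open in $M$, and $M_\alpha$ is open in $\mathbb R^{n_\alpha}$. Thus $x^\alpha\in\operatorname{int}C_\alpha$, and by (R1) every subfamily of the active gradients of player $\alpha$ has constant rank near $x^\alpha$. This is the constant rank constraint qualification, under which local minimizers have KKT multipliers [6].

(c) Fix $x\in S$. We claim that for each player there is a $C^1$ manifold $F_\nu\subset M_\nu$ through $x^\nu$, of dimension at least $d_\nu-\kappa_\nu$, on which $g_i(\cdot,x^{-\nu})$ is constant for all $i\in I_\nu$.

For $\nu\notin D$, this follows from the implicit function theorem on $M_\nu$. For $\nu\in D$, take the fiber of $\Psi_\nu|_S$ through $x$, viewed as a subset of $M_\nu$. By (R2) and the constant rank theorem, it is a manifold with tangent space $T_S(x)\cap\ker\Psi_\nu'(x)$. The space $T_M(x)\cap\ker\Psi_\nu'(x)$ has dimension at least $d_\nu-(q_\nu-1)$, and $T_S(x)$ has codimension $\gamma$ in $T_M(x)$. So the fiber has dimension at least $(d_\nu-q_\nu+1-\gamma)_+=d_\nu-\kappa_\nu$, as claimed.

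If $(x,v,b)\in Z$, the points of $F_\nu$ near $x^\nu$ are feasible for player $\nu$. Local optimality gives

$$
v^\nu\in\nabla_{x^\nu}f^\nu(x)+T_{F_\nu}(x^\nu)^\perp .
$$

This affine space depends only on $x$ and has dimension at most $n_\nu-d_\nu+\kappa_\nu$. Also, $b_i=g_i(x)$ for $i\in I$. Applying (S1) to the projection onto $x$, we get

$$
\dim Z\le\Big(\sum_\nu d_\nu-\gamma\Big)+\sum_\nu(n_\nu-d_\nu+\kappa_\nu)+(p-|I|)=n+p+\chi .
$$

The assertion follows from (S2). ∎

Formula (11) explains Example 1.1. Confining $x$ to a set of codimension $\gamma$ costs $\gamma$ dimensions once, but each player in $D$ may regain up to $\gamma-1$ of them. With a single such player the balance is negative. With two or more it need not be.

**Proposition 5.2.** *For a semialgebraic game and generic $(v,b)$, the local equilibria of (1) at which at least two players have no KKT multiplier form a semialgebraic set of dimension at most $\Delta$.*

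*Proof.* The set is semialgebraic by the Tarski–Seidenberg theorem. It suffices to treat a cell such that two players have no KKT multiplier at some triple of $Z$. Let $\alpha$ be one of them. By Proposition 5.1(a), both lie in $D$.

We first show that every set $Q$ with $D\subset Q\subset P$ satisfies

$$
\sum_{\nu\in Q}\kappa_\nu-\gamma\ \le\ \sum_{\nu\in Q}n_\nu-1-\max_{\nu\in Q}(n_\nu-q_\nu)_+ . \tag{12}
$$

Put $\gamma'=\max\{\gamma,1\}$. Then

$$
\sum_{\nu\in Q}\kappa_\nu-\gamma\ \le\ \sum_{\nu\in Q}\min\{n_\nu,\ q_\nu-1+\gamma'\}-\gamma' . \tag{13}
$$

For $\gamma\ge1$ this holds term by term. For $\gamma=0$ we have $\kappa_\nu\le\min\{n_\nu,q_\nu\}$ for all $\nu$, and Proposition 5.1(b) gives $\kappa_\alpha\le\min\{n_\alpha,q_\alpha\}-1$. So (13) holds in this case too. Now, for any $\nu\in Q$,

$$
\min\{n_\nu,\ q_\nu-1+\gamma'\}-\gamma'\le\min\{n_\nu,q_\nu\}-1=n_\nu-1-(n_\nu-q_\nu)_+ .
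$$

Use this for a player attaining the maximum in (12), and bound each other term of (13) by $n_\nu$. This proves (12).

If $I$ is not exceptional, take $Q=P$. Since $\kappa_\nu=0$ outside $P$, we obtain $\chi\le\delta(I)$.

If $I=\{i\}$ is exceptional, there are two cases.

*Case 1: every player lies in $D$.* Then $\nabla g_i(x)$ is orthogonal to $T_M(x)\supset T_S(x)$ for all $x\in S$. Thus $g_i$ is constant on each of the finitely many components of $S$. Since $b_i=g_i(x)$ on $Z$, the cell contributes nothing for generic $b$.

*Case 2: some player $\omega$ lies outside $D$.* Then $N\ge3$ and $\kappa_\omega=1=|I|$. Taking for $Q$ all players other than $\omega$, we obtain

$$
\chi\le n-n_\omega-\max_{\nu\ne\omega}n_\nu\le n-n_{\min}-n_{\max}=\delta(I).
$$

Proposition 5.1(c) completes the proof. ∎

### 5.2 On the attainment of the bound

Fix $I$ with $\delta(I)\ge0$. Then $|P|\ge2$, since Definition 5.1 gives a negative value when $|P|=1$. We use constraints of the form

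$$
g_i(x)=\|Wx\|^2+\ell_i(x)\quad(i\in I),\qquad g_i\equiv-1\quad(i\notin I), \tag{14}
$$

where $W=[W_1\ \cdots\ W_N]$ is a matrix and the $\ell_i$ are linear forms. Let $u_\nu\in\mathbb R^n$ be the unit vector of the first variable of player $\nu$, and set

$$
K_\nu:=\operatorname{range}W_\nu^{\top}+\sum_{i\in I_\nu}\mathbb R_+\nabla_{x^\nu}\ell_i .
$$

We need a set $Q\subset P$ and two distinct players $\alpha,\beta\in Q$ such that:

- **(A1)** the rows of $W$ and the forms $\ell_i$, $i\in I$, are linearly independent;
- **(A2)** for each $\nu\in Q$, the cone $K_\nu$ has nonempty interior, and $\nabla_{x^\nu}\ell_{\iota(\nu)}=0$ for some $\iota(\nu)\in I_\nu$;
- **(A3)** $Wu_\alpha=-Wu_\beta\ne0$, and $\ell_i(u_\alpha)\le0$, $\ell_i(u_\beta)\le0$ for all $i\in I$.

**Lemma 5.1.** *If $|I|\ge2$ and $\delta(I)\ge0$, then (A1)–(A3) can be satisfied with $Q=P$, with $W$ having $c(I)$ rows, and with $W$ and the $\ell_i$ involving only variables of players in $P$.*

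*Proof.* The sets $I_\nu$, $\nu\in P$, are nonempty and cover $I$, and both $|I|$ and $|P|$ are at least two. So we can choose $\iota(\nu)\in I_\nu$ in such a way that $\iota(\alpha)\ne\iota(\beta)$ for some $\alpha,\beta\in P$.

Let $\mathcal A$ be the vector space of pairs $(W,\ell)$ of the stated size and support that satisfy

$$
Wu_\alpha+Wu_\beta=0,\qquad \nabla_{x^\nu}\ell_{\iota(\nu)}=0,\quad\forall\nu\in P.
$$

Each of the following properties fails only on an algebraic subset of $\mathcal A$. We check that this subset is proper.

1. $Wu_\alpha\ne0$. This is possible because $c(I)\ge1$.

2. $K_\nu$ spans $\mathbb R^{n_\nu}$, for a given $\nu\in P$. Within this one block, the rows of $W_\nu$ and the vectors $\nabla_{x^\nu}\ell_i$, $i\in I_\nu\setminus\{\iota(\nu)\}$, can be chosen freely. There are $c(I)+q_\nu-1\ge n_\nu$ of them.

3. Property (A1). The players in $P$ have at least $|I|+c(I)$ variables, because $\delta(I)\ge0$. Choose a set $T$ of $|I|$ of these variables that includes the first variables of $\alpha$ and $\beta$. Join $i\in I$ to a variable in $T$ if the owner $\nu$ of that variable has $\iota(\nu)\ne i$. Every index has a neighbor, since $\iota(\alpha)\ne\iota(\beta)$, and any two indices together are adjacent to all of $T$. Hall's theorem gives a perfect matching. Let $\ell_i$ be the variable matched to $i$, and let the rows of $W$ be $c(I)$ distinct variables of players in $P$ outside $T$. This pair lies in $\mathcal A$ and satisfies (A1).

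All these properties therefore hold on a dense subset of $\mathcal A$. That subset meets the nonempty open set on which all unrestricted coefficients of the $\ell_i$ are negative. A convex cone that spans the space has nonempty interior, so any pair in the intersection satisfies (A1)–(A3). ∎

**Proposition 5.3.** *Let $\delta(I)\ge0$. There is a game of the given format, with $C_\nu=\mathbb R^{n_\nu}$, constraints (14), and quadratic objectives $f^\nu$ strongly convex in $x^\nu$, for which the following holds. There are an open ball $B\subset\mathbb R^n$ and a nonempty open set $O\subset\mathbb R^{n+p}$ such that, for every $(v,b)\in O$:*

*(a) some point satisfies all constraints of (1) strictly, and the full gradients $\nabla g_i(x)$ of the active constraints are linearly independent at every feasible point;*

*(b) there is an affine space $A$ of dimension $\delta(I)$ such that $A\cap B$ is nonempty and consists of equilibria of (1);*

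*(c) for all $x\in B$ and all $\lambda^\nu\in\mathbb R_+^{J_\nu}$,*

$$
\max_\nu\Big\|\nabla_{x^\nu}f^\nu(x)-v^\nu+\sum_{i\in J_\nu}\lambda_i^\nu\nabla_{x^\nu}g_i(x)\Big\|_\infty\ge1 . \tag{15}
$$

*In particular, no point of $B$ satisfies AKKT-GNEP.*

*Proof.* Unless stated otherwise, $f^\nu(x)=\frac12\|x^\nu\|^2$, so that in (1) player $\nu$ projects $v^\nu$ onto their feasible set. The set $O$ will be a neighborhood of a point $(\bar v,0)$, with $\bar v^\nu=0$ for $\nu\notin P$. We keep $\|b\|_\infty<1$. Then the constraints outside $I$ are never active, and the players outside $P$ are unconstrained. We define the data and the affine space $A=A(v,b)$ in three cases.

*Case 1: $|I|\ge2$.* Use Lemma 5.1, and let $A$ be given by

$$
Wx=0,\qquad \ell_i(x)=b_i\ \ (i\in I),\qquad x^\nu=v^\nu\ \ (\nu\notin P).
$$

Its dimension is $\sum_{\nu\in P}n_\nu-c(I)-|I|=\delta(I)$.

In the two remaining cases, $I=\{i\}$. Choose a player $\omega$ outside $P$ if there is one, and otherwise a player with $n_\omega=n_{\min}$. Put $Q=P\setminus\{\omega\}$. Since $\delta(I)\ge0$, the set $Q$ contains two distinct players $\alpha,\beta$. Let $c=\max_{\nu\in Q}n_\nu$. For $\nu\in Q\setminus\{\beta\}$, let $W_\nu$ be the inclusion of $\mathbb R^{n_\nu}$ as the first coordinates of $\mathbb R^c$. Let $W_\beta$ be minus this inclusion, and let the other blocks be zero. With $\ell_i(x)=x_1^\omega$, properties (A1)–(A3) hold.

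*Case 2: $I=\{i\}$ is not exceptional.* Here $Q=P$ and $c=c(I)$. Set $f^\omega(x)=\frac12\|x^\omega\|^2-x_1^\alpha x_1^\omega$, and let $A$ be given by

$$
Wx=0,\qquad x_1^\alpha=b_i-v_1^\omega,\qquad x^\omega=v^\omega+(x_1^\alpha,0,\dots,0),\qquad x^\nu=v^\nu\ \ (\nu\notin P\cup\{\omega\}).
$$

The form $x_1^\alpha$ is independent of the rows of $W$, because $u_\alpha+u_\beta\in\ker W$. Thus $\dim A=\sum_{\nu\in P}n_\nu-c-1=\delta(I)$.

*Case 3: $I=\{i\}$ is exceptional.* Here $c=n_{\max}$. Set $\bar v^\omega=(1,0,\dots,0)$, and let $A$ be given by

$$
Wx=0,\qquad x^\omega=(b_i,v_2^\omega,\dots,v_{n_\omega}^\omega).
$$

Its dimension is $n-n_{\min}-n_{\max}=\delta(I)$. On $A$, the feasible set of player $\omega$ is the half-space $x_1^\omega\le b_i$. So $x^\omega$ is a best response whenever $v_1^\omega>b_i$, which holds near $(\bar v,0)$.

In every case, the points of $A$ satisfy $Wx=0$ and $\ell_i(x)=b_i$ for $i\in I$, and every player outside $Q$ plays a best response there.

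For $\nu\in Q$, choose $\bar v^\nu\in\operatorname{int}K_\nu$. For $\nu\in\{\alpha,\beta\}$, the vector $W_\nu^\top Wu_\nu$ lies in the lineality space of $K_\nu$ and has first coordinate $\|Wu_\nu\|^2>0$. Adding a multiple of it, we may assume that $\bar v_1^\alpha>1$ and $\bar v_1^\beta>1$. Choose a ball $B$ about the origin and a neighborhood $O$ of $(\bar v,0)$ such that, for $x\in B$ and $(v,b)\in O$,

$$
v^\nu-x^\nu\in K_\nu\ \ (\nu\in Q),\qquad v_1^\nu-x_1^\nu\ge1\ \ (\nu=\alpha,\beta). \tag{16}
$$

The space $A$ is the solution set of a linear system with a fixed matrix of full row rank, whose right-hand side tends to zero as $(v,b)\to(\bar v,0)$. After shrinking $O$, it therefore meets $B$.

(a) By (A1), there is a point with $Wx=0$ and $\ell_i(x)=b_i-1$ for all $i\in I$, and it is strictly feasible. Also by (A1), the gradients $\nabla g_i(x)=2W^\top Wx+\nabla\ell_i$, $i\in I$, are linearly independent modulo the row space of $W$.

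(b) Let $x\in A\cap B$ and $\nu\in Q$. A deviation $x^\nu+d$ is feasible if and only if

$$
\|W_\nu d\|^2+\langle\nabla_{x^\nu}\ell_i,d\rangle\le0,\qquad\forall i\in I_\nu .
$$

The inequality with $i=\iota(\nu)$ forces $W_\nu d=0$. Hence the feasible set of player $\nu$ is $x^\nu+K_\nu^\circ$. By (16), $x^\nu$ is the projection of $v^\nu$ onto this set. So $x$ is an equilibrium.

(c) Let $x\in B$. By (A3), we have $\langle Wx,Wu_\nu\rangle\le0$ for at least one $\nu\in\{\alpha,\beta\}$. For this player, the first coordinate of the vector in (15) is

$$
x_1^\nu-v_1^\nu+\sum_{i\in I_\nu}\lambda_i^\nu\big(2\langle Wx,Wu_\nu\rangle+\ell_i(u_\nu)\big)\le-1,
$$

by (A3) and (16). ∎

The left-hand side of (15) is the stationarity residual in the stopping test of [7, Section 8]. No choice of multipliers makes it small near these equilibria. The examples can also be made compact: taking for each $C_\nu$ a sufficiently large closed ball preserves (b) and (c), as well as the failure of AKKT-GNEP in $B$.

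### 5.3 The main result and its consequences

**Theorem 5.1.** *Fix a format, and let $\Delta$ be as in Definition 5.1.*

1. *For every semialgebraic game of this format and generic $(v,b)$, the local equilibria of (1) that violate PCAKKT-GNEP lie in a semialgebraic set of dimension at most $\Delta$. If $\Delta<0$, there are none.*
2. *If $\Delta\ge0$, there is a game of this format, with convex constraints of degree at most two and quadratic objectives strongly convex in the players' own variables, for which the bound is attained. For all $(v,b)$ in a nonempty open set, (1) has a $\Delta$-dimensional set of equilibria that violate AKKT-GNEP.*

*Hence the largest generic dimension of the missed set is the same for all five conditions.*

*Proof.* The first item follows from Propositions 3.1 and 5.2. The second is Proposition 5.3, applied to a set $I$ with $\delta(I)=\Delta$. ∎

We evaluate $\Delta$ for the most common formats.

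**Corollary 5.1.** *The following values hold.*

| Format | $\Delta$ |
|---|---|
| Each player has a constraint, and none is shared | $n-n_{\max}-N$ |
| A single constraint, shared by all players, with $N=2$ | $-1$ |
| A single constraint, shared by all players, with $N\ge3$ | $n-n_{\max}-n_{\min}$ |
| $p\ge2$ constraints, each shared by all players, with $n_{\max}\ge2$ | $n-n_{\max}-1$ |

*Proof.* In the first row, $|I|=\sum_\nu q_\nu$. Let $\nu_0$ be a member of $P$ with the most variables. Since $c(I)\ge1+n_{\nu_0}-q_{\nu_0}$,

$$
\delta(I)\le\sum_{\nu\in P\setminus\{\nu_0\}}(n_\nu-1)-1\le n-n_{\max}-N .
$$

Equality holds when $I$ contains exactly one constraint of each player. The second and third rows restate the definition. In the last row, $\delta(I)=n-1-\max\{|I|,n_{\max}\}$ for $|I|\ge2$. This is largest for $|I|=2$, and singletons give no larger value. ∎

**Remark 5.1.** The missed set can have larger dimension than the set of KKT points. Let the game be semialgebraic, with $C_\nu=\mathbb R^{n_\nu}$. The triples $(x,v,b)$ such that $x$ is a KKT point with active set $I$ are parametrized by $x$, the multipliers, and $(b_i)_{i\notin I}$. By (S2), the KKT points generically form a set of dimension at most $\max_I(\sum_\nu q_\nu-|I|)\le(N-1)p$, in agreement with [4]. For two players with $k\ge2$ variables each and two shared constraints, this bound is $2$. The missed equilibria can have dimension $k-1$, even with jointly convex constraints that satisfy Slater's condition.

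The same count decides when the usual generic properties of optimization problems extend to games without shared constraints.

**Corollary 5.2.** *Fix a format in which each player has a constraint and none is shared.*

*(a) Every semialgebraic game of this format has, for generic $(v,b)$, only local equilibria that are KKT points, if and only if at most one player has more than one variable.*

*(b) Every semialgebraic game of this format has, for generic $(v,b)$, finitely many local equilibria, if and only if $n\le N+n_{\max}$.*

*Proof.* Since $|I|=\sum_\nu q_\nu$, formula (11) becomes $\chi=\sum_{\nu\in D}(\kappa_\nu-q_\nu)-\gamma$. If $D=\emptyset$, then $\chi\le0$, and the cell contains only KKT points by Proposition 5.1(a). If $D\ne\emptyset$, let $\nu_0$ be a member of $D$ with the most variables. Then $\kappa_{\nu_0}-q_{\nu_0}-\gamma\le-1$, and so

$$
\chi\le\sum_{\nu\in D\setminus\{\nu_0\}}(n_\nu-1)-1\le n-n_{\max}-N .
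$$

The last number is negative exactly when at most one $n_\nu$ exceeds one. Proposition 5.1(c) now gives both "if" statements, because a semialgebraic set of dimension zero is finite. The "only if" statements follow from Theorem 5.1 and Corollary 5.1, since every KKT point satisfies AKKT-GNEP. ∎

## 6 Conclusions and remarks

Whether the sequential conditions of [3, 7] are necessary in a typical game depends on which data are allowed to vary. If only the right-hand sides and the linear terms of the objectives vary, they are generically necessary for all semialgebraic games of a format exactly when $\Delta<0$. Otherwise they can miss a set of equilibria of dimension $\Delta$, even in convex quadratic games. If a common affine function is added to $C^1$ constraints, they are necessary outside a parameter set of codimension at least one. For those parameters, however, all five conditions select exactly the Fritz John points.

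These results concern the existence of approximating sequences. They do not assert that a particular algorithm generates one for a given equilibrium. The upper bound in Theorem 5.1 uses semialgebraic stratification, and we do not know whether it remains valid for general $C^\infty$ data.
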